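# Sensitivity analysis in convex vector optimization in $\ell^q$: critical exponents for differentiable selections of the Borwein frontier

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study convex vector optimization problems with $n\ge2$ real parameters and objective space $\ell^q$, $1<q<\infty$, ordered by its positive cone. Suppose that the feasible map has a weakly compact graph. We prove that the Borwein frontier map has local selections of Sobolev class $W^{1,q}$ if $q<(n+2)/(n+1)$. The range grows to $q<n/(n-1)$ if the graph is norm compact, and to $q\le2$ if the feasible values have a common lower bound. At almost every parameter, such a selection yields a linear operator with values both in the contingent derivative of the frontier and in the Borwein frontier of the $\tau^w$-contingent derivative of the feasible map. All three exponents are sharp: above each of them, there is a problem of the corresponding class in which no efficient selection is Lipschitz on any set of positive measure. The two endpoint cases with strict inequalities are left open.

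**Key words:** Parametric vector optimization problem, $\tau^w$-contingent derivative, Borwein perturbation map, Sobolev selection, critical exponent

## 1. Introduction

The optimal value of a scalar convex program is a convex function of the parameter. It therefore has a derivative almost everywhere, with no regularity assumption on the data. In vector optimization the optimal value is replaced by the efficient frontier, whose graph is not convex. A basic question of sensitivity analysis is whether efficient values can still be chosen so that they have a derivative.

Contingent derivatives of frontier maps were investigated by Tanino [17, 18], and his results were developed in [13, 16]. In Euclidean spaces, semidifferentiability under uniform efficiency conditions was obtained in [15], and second-order formulas were given recently in [1]. Lipschitz moduli of the epigraphical frontier maps of linear problems were computed in [8].

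For Banach spaces, Le and Pham [14] proposed to use the $\tau^w$-contingent derivative, so that weak compactness could take the place of compactness. They studied the formula
$$D^w\mathcal B(p,y)(u)=\mathrm{BoMin}_K D^wF(p,y)(u),$$
where $F$ is the feasible map and $\mathcal B$ is its Borwein frontier, and illustrated it in $\ell^2$. Their final result [14, Proposition 4.3] assumes that $\mathcal B$ is single-valued and that $F$ is weakly directionally compact. The latter condition, taken in the direction $0$, reduces $F(p)$ to one point. This leaves open whether a frontier with real trade-offs can be differentiated when the cone has neither interior points nor a bounded base.

We answer this question for selections of the frontier in $\ell^q$, apart from two endpoints. The answer depends on the number $n\ge2$ of parameters and on the kind of compactness available.

| Graph of the convex feasible map | A Sobolev Borwein selection exists locally | Every efficient selection can be nondifferentiable a.e. |
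|---|---|---|
| weakly compact | $q<\frac{n+2}{n+1}$ | $q>\frac{n+2}{n+1}$ |
| norm compact | $q<\frac{n}{n-1}$ | $q>\frac{n}{n-1}$ |
| weakly compact, values bounded below | $q\le2$ | $q>2$ |

In the positive cases (Theorem 3.4), the selection $y$ admits at almost every $p$ a linear operator $L$ such that $Lu$ belongs to both sides of the above formula at $(p,y(p))$, for every $u$. No single-valuedness, directional compactness, or uniform efficiency is assumed. In the negative cases (Theorem 4.9), no efficient selection is even calm on a set of positive measure. This already happens in $\ell^2$, with two parameters and a weakly compact graph, or with three parameters and a compact graph. The first two rows show that weak compactness cannot replace compactness.

The first two exponents are those of Boccardo and Gallouët [3] for parabolic and elliptic equations with measure data. We borrow their way of passing from a weighted energy to a gradient bound. Here the energy comes from a scalarization, and the main task is to choose its weights. The counterexamples are modelled on occupation measures of controlled diffusions [12], and Lemma 4.5 is a discrete version of the Krylov–Tso estimate [11, 19]. We know of no earlier use of these ideas for efficient frontiers.

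Section 2 fixes the notation. In Section 3, we construct the selections and compute the derivatives. Section 4 shows that the exponents are sharp.

## 2. Preliminaries

Throughout, $n\ge2$, $Q=[-1,1]^n$, $1<q<\infty$, $q'=q/(q-1)$, and $K=\ell^q_+$. Inequalities between sequences are coordinatewise, and $s^-=\max\{-s,0\}$. The outer Lebesgue measure of $E\subset\mathbb R^n$ is denoted by $|E|$. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $n$, $q$, and the number $r$ of Section 3.

A point $y$ of $A\subset\ell^q$ is *efficient*, written $y\in\mathrm{Min}_KA$, if $(A-y)\cap(-K)=\{0\}$. It is *Borwein efficient* [4, 14], written $y\in\mathrm{BoMin}_KA$, if $\mathrm{cl\,cone}(A-y)\cap(-K)=\{0\}$. We call $y$ *supported* if it minimizes over $A$ some $\lambda\in\ell^{q'}$ with all $\lambda_i>0$. Supported points are Borwein efficient, because $\lambda\ge0$ on $\mathrm{cl\,cone}(A-y)$.

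**Definition 2.1** ([14]) Let $G$ be a set-valued map and $y\in G(p)$. The $\tau^w$-contingent derivative $D^wG(p,y)(u)$ is the set of $v$ for which there are $t_k\downarrow0$, $u_k\to u$, and $v_k\to v$ weakly with $y+t_kv_k\in G(p+t_ku_k)$. Requiring $v_k\to v$ in norm gives the contingent derivative $DG(p,y)(u)$.

**Definition 2.2** A *convex problem* is a map $F:Q\rightrightarrows\ell^q$ with nonempty values and weakly compact graph such that $\mathrm{epi}F=\{(p,y):y\in F(p)+K\}$ is convex. Its Borwein frontier map is $\mathcal B(p)=\mathrm{BoMin}_KF(p)$.

This covers the constrained problem
$$(\mathrm{PVO}_p)\qquad \mathrm{Min}_K\{f(p,x):x\in C(p)\},$$
with $F(p)=f(p,C(p))$, provided that $C$ has nonempty values in a Banach space and a convex weakly compact graph, on which $f$ is $K$-convex and weak-to-weak continuous. If $f$ is weak-to-norm continuous there, the graph of $F$ is norm compact.

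For a cube $Q'$, the space $W^{1,q}(Q';\ell^q)$ consists of the maps $y=(y_i)$ with $\|y\|^q_{W^{1,q}}=\sum_i\|y_i\|^q_{W^{1,q}(Q')}<\infty$. We freely use the scalar Sobolev, Morrey, Gagliardo–Nirenberg, and Rellich theorems [6].

We also use two facts on Lipschitz maps. An $M$-Lipschitz map from a subset of $\mathbb R^n$ into a Banach space extends to $\mathbb R^n$ with Lipschitz constant $\lesssim M$ [10]. A Lipschitz map from $\mathbb R^n$ into $\ell^q$ is Fréchet differentiable almost everywhere [2].

**Lemma 2.3** *If $y\in W^{1,q}(Q';\ell^q)$, then almost all of $Q'$ is covered by countably many measurable sets on each of which $y$ is Lipschitz.*

**Proof** Put $g=(\sum_i|\nabla y_i|^q)^{1/q}$, and let $g^*$ be its maximal function, which is finite a.e. If $\lambda$ is finitely supported and $\|\lambda\|_{q'}\le1$, then $|\nabla\langle\lambda,y\rangle|\le g$. Apply the pointwise Sobolev inequality [9] to a countable norming set of such $\lambda$. Outside a null set, we get $\|y(p)-y(p')\|\lesssim|p-p'|(g^*(p)+g^*(p'))$. The sets $\{g^*\le k\}$, with this null set removed, are as required. □

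## 3. The $\tau^w$-contingent derivative of the Borwein frontier map below the critical exponents

In this section $q\le2$, $0<r<1$, and $Q'=rQ$. Integrals are taken over $Q'$. Until Theorem 3.4, $F$ is a convex problem with values in the unit ball.

Fix $\theta\in(0,1)$, to be chosen in terms of $n$ and $q$, and put
$$U(s)=\begin{cases}s^q/q,&s\ge1,\\[2pt] \dfrac1q-\dfrac{(2-s)^{1-\theta}-1}{1-\theta},&s\le1,\end{cases}\qquad \rho(s)=\max\{1,2-s\}.$$
The function $U$ is strictly convex and of class $C^1$, with $0<U'(s)\le1+|s|^{q-1}$. Moreover, $U''(s)=(q-1)s^{q-2}$ for $s>1$ and $U''(s)=\theta\rho(s)^{-1-\theta}$ for $s<1$. We set $U''(1)=\theta$. When $q<2$, let
$$\kappa=\frac{(1+\theta)q}{2-q}.$$

A *weight* is an element $\omega\in\ell^q$ with all $\omega_i>0$. Fix a weight $\omega^0$ of norm one. For any weight $\omega$, the function
$$\Phi_\omega(y)=\sum_i\omega_i^q\,U(y_i/\omega_i)$$
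is continuous, strictly convex, and increasing on $\ell^q$. Since $F(p)$ is weakly compact and $F(p)+K$ is convex, $\Phi_\omega$ has a unique minimizer $y^\omega(p)$ on $F(p)$. We write
$$v_\omega(p)=\Phi_\omega(y^\omega(p)),\qquad s_i=y_i^\omega/\omega_i,\qquad \lambda_i^\omega=\omega_i^{q-1}U'(s_i).$$
Thus $\lambda^\omega(p)$ is the gradient of $\Phi_\omega$ at $y^\omega(p)$. On the unit ball, this gradient has norm at most $1+\|\omega\|^{q-1}$.

**Lemma 3.1** *For every weight $\omega$ and every $p\in Q'$, the point $y^\omega(p)$ is supported in $F(p)$. Each $s_i$ belongs to $W^{1,2}(Q')$, and the energies $\mathcal E_i=\int U''(s_i)|\nabla s_i|^2$ satisfy*
$$\sum_i\omega_i^q\,\mathcal E_i\lesssim1+\|\omega\|^{q-1}.\tag{3.1}$$
*If $q<2$, then for every set $I$ of indices,*
$$\sum_{i\in I}\int|\nabla y_i^\omega|^q\lesssim1+\|\omega\|^{q-1}+\sum_{i\in I}\omega_i^q\int\rho(s_i)^\kappa.\tag{3.2}$$

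**Proof** We drop the index $\omega$. The function $v$ is convex on $Q$, with oscillation at most $2(1+\|\omega\|^{q-1})$. Hence its subgradients on $\frac{1+r}2Q$ have norm $\lesssim1+\|\omega\|^{q-1}$.

Let $p\in\mathrm{int}\,Q$, $\xi\in\partial v(p)$, and $y'\in F(p')$. For $0<t<1$, convexity of $\mathrm{epi}F$ gives
$$\Phi\big(y(p)+t(y'-y(p))\big)\ge v\big(p+t(p'-p)\big)\ge v(p)+t\,\xi\cdot(p'-p).$$
Letting $t\downarrow0$, we obtain
$$\langle\lambda(p),y'-y(p)\rangle\ge\xi\cdot(p'-p).\tag{3.3}$$
With $p'=p$, this shows that $y(p)$ is supported.

Let $H$ be a primitive of $\sqrt{U''}$. By the Cauchy–Schwarz inequality, $(H(s')-H(s))^2\le(U'(s')-U'(s))(s'-s)$. Take $y'=y(p')$ in (3.3) and add the inequality with $p$ and $p'$ interchanged. For $\xi'\in\partial v(p')$, we get
$$\sum_i\omega_i^q\,|H(s_i(p'))-H(s_i(p))|^2\le(\xi'-\xi)\cdot(p'-p).$$
In particular, each $s_i$ is continuous.

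Now take $p'=p+te_k$ with small $t>0$, and integrate over $Q'$. The right side becomes $t\int(\partial_kv(p+te_k)-\partial_kv(p))\,dp$. This integral reduces to two boundary strips of width $t$, so the right side is $\lesssim t^2(1+\|\omega\|^{q-1})$. Therefore $H(s_i)\in W^{1,2}$ and $\sum_i\omega_i^q\int|\nabla H(s_i)|^2\lesssim1+\|\omega\|^{q-1}$. Each $s_i$ is bounded and $H^{-1}$ is locally Lipschitz, so the chain rule gives $s_i\in W^{1,2}$ and (3.1).

For $q<2$, Young's inequality yields
$$|\nabla s_i|^q\le U''(s_i)|\nabla s_i|^2+U''(s_i)^{-q/(2-q)}\lesssim U''(s_i)|\nabla s_i|^2+|s_i|^q+\rho(s_i)^\kappa.$$
Multiplying by $\omega_i^q$, integrating, and summing gives (3.2). □

It remains to choose $\omega$ so that the last term of (3.2) is bounded. For $t>0$ and $a\in\mathbb R$, we have $\partial_t\big(t^qU(a/t)\big)=t^{q-1}\psi(a/t)$, where $\psi(s)=qU(s)-sU'(s)$. A direct computation gives
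$$\psi=1+\frac q{1-\theta}-\Big(\frac q{1-\theta}-1\Big)\rho^{1-\theta}-2\rho^{-\theta}.\tag{3.4}$$
In particular $|\psi(s)|\lesssim1+|s|$, so
$$|\Phi_{\tilde\omega}(y)-\Phi_\omega(y)|\lesssim\sum_i\big(|\tilde\omega_i^q-\omega_i^q|+|y_i|\,|\tilde\omega_i-\omega_i|^{q-1}\big).\tag{3.5}$$
Hence $\Phi_{\tilde\omega}\to\Phi_\omega$ uniformly on the unit ball as $\tilde\omega\to\omega$.

**Proposition 3.2** *If $q<(n+2)/(n+1)$, then $F$ has a selection $y$ of supported points on $Q'$ with $\|y\|_{W^{1,q}}\lesssim1$.*

**Proof** The assumption means that $q/(2-q)<1+2/n$. Choose $\theta$ with $\kappa\le(1-\theta)(1+2/n)$, and consider
$$\mathcal J(\omega)=\int v_\omega(p)\,dp+(2^n+1)\|\omega\|^q.$$
By (3.5), $\mathcal J$ is continuous. Since $U(s)\ge-1-|s|$, we have $\mathcal J(\omega)\ge\|\omega\|^q-2^n\|\omega\|^{q-1}$.

We use an ordering argument as in [7]. Starting from $\omega^0$, choose $\omega^{k+1}\ge\omega^k$ with
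$$\mathcal J(\omega^{k+1})\le\inf\{\mathcal J(\tilde\omega):\tilde\omega\ge\omega^k\}+2^{-k}.$$
Then $\mathcal J(\omega^k)\le\mathcal J(\omega^0)+2\lesssim1$, so $\|\omega^k\|\lesssim1$. Being increasing and bounded, the sequence converges in norm to a weight $\omega$. By continuity, $\mathcal J(\omega)\le\mathcal J(\tilde\omega)$ for all $\tilde\omega\ge\omega$.

Increase only the coordinate $\omega_i$, and bound $v_{\tilde\omega}(p)$ from above by $\Phi_{\tilde\omega}(y^\omega(p))$. Differentiation gives $\int\psi(s_i)+q(2^n+1)\ge0$. By (3.4),
$$\int\rho(s_i)^{1-\theta}\lesssim1\qquad\text{for every }i.$$

The function $g_i=\rho(s_i)^{(1-\theta)/2}$ therefore satisfies $\|g_i\|_2\lesssim1$ and $\|\nabla g_i\|_2^2\lesssim\mathcal E_i$. By the Gagliardo–Nirenberg inequality,
$$\int\rho(s_i)^\kappa\le\int g_i^{2+4/n}\lesssim\|g_i\|_{W^{1,2}}^2\,\|g_i\|_2^{4/n}\lesssim1+\mathcal E_i.$$
Now (3.1) and (3.2) show that $y=y^\omega$ is as required. □

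When the graph is norm compact, a fixed point argument gives better weights.

**Proposition 3.3** *If the graph of $F$ is norm compact and $q<n/(n-1)$, then $F$ has a selection $y$ of supported points on $Q'$ with $\|y\|_{W^{1,q}}\lesssim1$.*

**Proof** Choose $\theta$ with $(n-2)\kappa\le(1-\theta)n$. Then $W^{1,2}(Q')\subset L^\sigma(Q')$ for $\sigma=2\kappa/(1-\theta)$.

Put $T_i(\omega)=\|(y_i^\omega)^-\|_{L^\kappa(Q')}\le2^n$. By (3.5), weak lower semicontinuity of $\Phi_\omega$, and uniqueness of the minimizer, $\omega\mapsto y^\omega(p)$ is norm-to-weak continuous. So $T_i$ is continuous. For each $m$, Brouwer's theorem provides a weight $\omega$ with
$$\omega_i=\omega_i^0+T_i(\omega)\quad(i\le m),\qquad\omega_i=\omega_i^0\quad(i>m).$$
For $i\le m$ we have $\|s_i^-\|_\kappa\le1$, and hence $\int\rho(s_i)^\kappa\lesssim1$.

We claim that $\|\omega\|\lesssim1$. Suppose that $\omega_i\ge2\omega_i^0$, so that $\|s_i^-\|_\kappa\ge1/2$. The function $g=(2+s_i^-)^{(1-\theta)/2}-2^{(1-\theta)/2}$ satisfies
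$$g^2\le s_i^-\lesssim g+g^{2/(1-\theta)},\qquad\|\nabla g\|_2^2\lesssim\mathcal E_i.$$
It follows that $1\lesssim\|g\|_\sigma^2\lesssim\mathcal E_i+\int|s_i|$. Summing over these indices and using (3.1) and Hölder's inequality, we obtain
$$\|\omega\|^q\lesssim1+\sum_i\omega_i^q\Big(\mathcal E_i+\int|s_i|\Big)\lesssim1+\|\omega\|^{q-1}.$$
This proves the claim.

Write $y^m,\lambda^m$ for the maps associated with this weight. By (3.2), $\sum_{i\le m}\|y_i^m\|^q_{W^{1,q}}\lesssim1$. Along a diagonal subsequence, each coordinate converges weakly in $W^{1,q}$ and almost everywhere. The limit $y$ satisfies $\|y\|_{W^{1,q}}\lesssim1$. Since $F(p)$ is norm compact, $y^m(p)\to y(p)\in F(p)$ in norm for a.e. $p$.

Fix such a $p$. The functionals $\lambda^m(p)$ are bounded, and $\lambda_i^m(p)\ge(\omega_i^0)^{q-1}U'(-1/\omega_i^0)>0$. Hence a weak cluster point $\lambda$ has positive coordinates. Thanks to the norm convergence, the inequalities $\langle\lambda^m(p),y'-y^m(p)\rangle\ge0$, $y'\in F(p)$, pass to the limit. So $y(p)$ is supported. On the remaining null set, put $y=y^{\omega^0}$. □

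We can now prove the first main result.

**Theorem 3.4** *Let $F$ be a convex problem. Assume that one of the following conditions holds:*

(i) *$q<(n+2)/(n+1)$;*

(ii) *the graph of $F$ is norm compact and $q<n/(n-1)$;*

(iii) *$F(Q)\subset b+K$ for some $b\in\ell^q$, and $q\le2$.*

*Then, for each $r\in(0,1)$, the map $\mathcal B$ has a selection $y\in W^{1,q}(rQ;\ell^q)$. It satisfies $\|y\|_{W^{1,q}}\lesssim\sup\{\|z\|:z\in F(Q)\}$, with $\|b\|$ added to the right side in case (iii).*

*Moreover, for almost every $p\in rQ$ there is a linear operator $L:\mathbb R^n\to\ell^q$ such that, for all $u\in\mathbb R^n$,*
$$Lu\in D\mathcal B(p,y(p))(u)\cap\mathrm{BoMin}_KD^wF(p,y(p))(u),\tag{3.6}$$
$$D^w(F+K)(p,y(p))(u)=Lu+\mathrm{cl\,cone}\big(F(p)+K-y(p)\big).\tag{3.7}$$

**Proof** By scaling, we may assume that the values of $F$, and $b$ in case (iii), lie in the unit ball. Propositions 3.2 and 3.3 give a supported Sobolev selection in cases (i) and (ii).

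In case (iii), take $\theta=1/2$ and $\omega=\omega^0+|b|$. Then $s_i\ge-1$, so $\rho(s_i)\le3$. For $q<2$ we apply (3.2). For $q=2$ we have $1\lesssim U''(s_i)$, and we apply (3.1).

By Lemma 2.3, almost every $p$ is a density point of a set $E$ on which $y$ agrees with a Lipschitz map that is differentiable at $p$. Let $L$ be its derivative. Given $u$ and $t_k\downarrow0$, there are $u_k\to u$ with $p+t_ku_k\in E$. Hence $Lu\in D\mathcal B(p,y(p))(u)$.

Since $\mathrm{epi}F$ is convex, the graph of $D^w(F+K)(p,y(p))$ is the convex cone $\mathcal T=\mathrm{cl\,cone}(\mathrm{epi}F-(p,y(p)))$. It contains the graph of $L$, which is a subspace. Therefore its fibers satisfy $\mathcal T(u)=Lu+\mathcal T(0)$.

To identify $\mathcal T(0)$, let $y'\in F(p')$. Write $p=(1-t)p'+tp''$ with $p''\in Q$ and $t\lesssim|p'-p|$, and take $y''\in F(p'')$. Then $(1-t)y'+ty''\in F(p)+K$. Thus every point of $F(p')+K$ is within distance $\lesssim|p'-p|$ of $F(p)+K$. It follows that $\mathcal T(0)=\mathrm{cl\,cone}(F(p)+K-y(p))$, which proves (3.7).

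Finally, the functional supporting $y(p)$ is nonnegative on $\mathcal T(0)$. So $Lu$ minimizes it over $D^wF(p,y(p))(u)\subset Lu+\mathcal T(0)$, and (3.6) follows. □

## 4. The efficient frontier map above the critical exponents

It is convenient to maximize in this section. A *model* is a map $G:Q\rightrightarrows\ell^q_+(I)$, where $I$ is finite or countable, with nonempty values and a closed, bounded, convex graph. A *maximal selection* chooses a coordinatewise maximal point of each $G(p)$.

**Definition 4.1** A model is *$M$-rough* ($M\ge1$) if its values lie in the unit ball and $|E|\le1/M$ whenever a maximal selection is $M$-Lipschitz on $E\subset Q$.

We shall construct rough models in which every maximal point records the parameter up to a set of small volume. The next lemma supplies these sets.

Let $\mathbb G$ be the group of affine maps of $\mathbb R^n$ with determinant $\pm1$. Let $R\ge5$ and $\Omega=2RQ$. The letter $h$ denotes a finite convex function on $\Omega$. Given $\gamma_j\in\mathbb G$ with $\gamma_j(2Q)\subset\Omega$, let $\alpha_j$ and $\beta_j$ be the uniform probabilities on the vertices of $\gamma_j(Q)$ and $\gamma_j(2Q)$, respectively. We write $\alpha_j(h)=\int h\,d\alpha_j$, and similarly for other measures. The *barycenter* of a probability vector $\pi=(\pi_j)$ is $\sum_j\pi_j\gamma_j(0)$.

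**Lemma 4.2** *There is $c_n>0$ such that, for every $R\ge5$, some finite family $(\gamma_j)_{j\in J}$ in $\mathbb G$ with $\gamma_j(2Q)\subset\Omega$ has the following properties. Each point of $RQ$ is a barycenter. Moreover, each probability vector $\pi$, with barycenter $x$, satisfies at least one of these conditions:*

(a) *there is $j$ with $\pi_j\ge c_n$ and $x\in\gamma_j(c_n^{-1}Q)$;*

(b) *there is a probability vector $\hat\pi$ with barycenter $x$ such that $\sum_j\hat\pi_j\beta_j(h)\le\sum_j\pi_j\alpha_j(h)$ for all convex $h$.*

**Proof** Let $V$ be a symmetric neighborhood of the identity in $\mathbb G$ whose elements move the points of $Q$ by at most $1/2$ in the supremum norm. Let $\Gamma\subset\mathbb G$ be maximal with the property that $\gamma^{-1}\gamma'\notin V$ for distinct $\gamma,\gamma'\in\Gamma$. Then $\Gamma$ meets every set $gV$.

For compact $W\subset\mathbb G$, the cardinality of $\Gamma\cap gW$ is bounded independently of $g$. Indeed, $W$ is covered by finitely many left translates of a neighborhood $V_1$ with $V_1^{-1}V_1\subset V$, and each left translate of $V_1$ contains at most one point of $\Gamma$. Our family consists of the finitely many $\gamma\in\Gamma$ with $\gamma(2Q)\subset\Omega$.

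We first check the following assertion.

(∗) *If $g\in\mathbb G$ and $g(5Q)\subset\Omega$, then $g(0)$ is the barycenter of a vector $\hat\pi$ carried by indices with $\gamma_j(2Q)\subset g(5Q)$.*

For each vertex $e$ of $Q$, there is $\gamma\in\Gamma$ of the form $\gamma(t)=g(e+v(t))$ with $v\in V$. Since $v(2t)=2v(t)-v(0)$, we have $\gamma(2Q)\subset g(5Q)$. The points $e+v(0)$ lie one in each open orthant, so their convex hull contains $0$. This proves (∗). Taking translations for $g$ shows that each point of $RQ$ is a barycenter.

Now let $\mu=\sum_j\pi_j\alpha_j$, and consider the compact symmetric set
$$Z=\Big\{\int\varphi(z)\,z\,d\mu:\ |\varphi|\le1,\ \int\varphi\,d\mu=0\Big\}.$$
For a linear form $\xi$, let $\varphi$ be half the difference between $\operatorname{sgn}\xi(z-x)$ and its mean. This choice gives $\int|\xi(z-x)|\,d\mu\le2\max_Z\xi$. In particular, $Z$ spans $\mathbb R^n$.

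Choose $z_1,\dots,z_n\in Z$ with maximal determinant $\Delta^n$, where $\Delta>0$. By maximality, the coordinate forms of this basis are bounded by $1$ on $Z$. The map $g(t)=x+\Delta^{-1}\sum_kt_kz_k$ belongs to $\mathbb G$, and
$$\int\|g^{-1}(z)\|_\infty\,d\mu\le2n\Delta.$$

*Case 1: $\Delta\le5n$.* By Markov's inequality, the indices with $\int\|g^{-1}(z)\|_\infty\,d\alpha_j\le20n^2$ have total weight at least $1/2$. For these indices, $g^{-1}\gamma_j$ lies in the compact set $W=\{v\in\mathbb G:v(Q)\subset20n^22^nQ\}$. Their number is therefore bounded in terms of $n$, and so is $\|\gamma_j^{-1}(x)\|_\infty$. This gives (a).

*Case 2: $\Delta>5n$.* If $z_k$ corresponds to $\varphi_k$, then $x\pm z_k$ are the means of the probabilities $(1\pm\varphi_k)\mu$. Hence these points lie in $\Omega$, and $h(x+z_k)+h(x-z_k)\le2\mu(h)$. For $t\in5Q$, the point $g(t)$ is their convex combination with coefficients $(1\pm nt_k/\Delta)/(2n)$. Thus $g(5Q)\subset\Omega$. The coefficients are affine in $t$, so Jensen's inequality gives $\mu'(h)\le\mu(h)$ for every finitely supported probability $\mu'$ on $g(5Q)$ with mean $x$. Now (∗) gives (b). □

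Put $d_j(h)=\beta_j(h)-\alpha_j(h)\ge0$. Since $\gamma_j$ preserves volume, $d_j(|\cdot|^2)\ge1$. For $\delta\ge0$, let $\Xi_j(h,\delta)$ be the set of $\xi\in\mathbb R^n$ for which some $x\in\gamma_j(Q)$ satisfies
$$h(z)\ge h(x)+\xi\cdot(z-x)-\delta\qquad\text{for all }z\in\Omega.$$
We shall need the estimate
$$|\Xi_j(h,\delta)|\lesssim(d_j(h)+\delta)^n.\tag{4.1}$$

To see this, change coordinates so that $\gamma_j$ is the identity, and subtract an affine function so that $h\ge0=h(0)$. Then $\alpha_j(h)\le\beta_j(h)/2$, whence $h\le2^n\beta_j(h)\le2^{n+1}d_j(h)$ on $2Q$. Taking $z=x\pm e_k$ gives $|\xi_k|\le2^{n+1}d_j(h)+\delta$.

**Lemma 4.3** *Let $q\le n$, and let $\eta\in(0,1)$ depend only on $n,q$. Suppose that for each $R\ge5$ there is a model $G_R$, with coordinates grouped into blocks $y_j$, $j\in J$, such that:*

(i) *$\|y\|\lesssim R^\eta$ for all $y\in G_R(Q)$;*

(ii) *for each maximal $y\in G_R(p)$ there is $j$ with $1\lesssim\|y_j\|$ and $Rp\in\gamma_j(c_n^{-1}Q)$.*

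*Then, for every $M$, a positive multiple of some $G_R$ is $M$-rough.*

**Proof** We divide $G_R$ by the bound in (i). An $M$-Lipschitz maximal selection of the resulting model on $E$ gives a maximal selection $y$ of $G_R$ on $E$. It has an extension to $Q$ whose supremum and Lipschitz constant are $\lesssim MR^\eta$. The functions $f_j=\|y_j\|$ then satisfy $\sum_j\|f_j\|_{W^{1,q}}^q\lesssim M^qR^{q\eta}$.

By (ii), $E$ is covered by closed sets $A_j$ with $|A_j|\lesssim R^{-n}$ and $1\lesssim f_j$ on $A_j$. Put $\eta'=(1+\eta)/2$ and $1/\sigma=1/q-\eta'/n>0$. The embedding $W^{1,q}\subset L^\sigma$ yields
$$|E|\le\sum_j|A_j|^{q\eta'/n}|A_j|^{q/\sigma}\lesssim R^{-q\eta'}\sum_j\|f_j\|_\sigma^q\lesssim M^qR^{q(\eta-\eta')}.$$
The right side tends to $0$ as $R\to\infty$. □

**Proposition 4.4** *If $n/(n-1)<q\le n$, there are finite-dimensional $M$-rough models for every $M$.*

**Proof** Call a pair $(\pi,N)$ admissible if $\pi$ is a probability vector, $N\ge\pi$, and
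$$\sum_j\pi_j\alpha_j(h)+\sum_jN_jd_j(h)\le\max_\Omega h\qquad\text{for all convex }h.\tag{4.2}$$
Each pair $(\pi,\pi)$ is admissible. The admissible pairs form a closed convex set, which is bounded as $h=|\cdot|^2$ shows. Let $G_R(p)$ consist of all $y\in\mathbb R^J_+$ such that $y_j\le\min\{1,N_j\}$ for some admissible pair whose $\pi$ has barycenter $Rp$. This is a model.

Let $0\ne\lambda\in\mathbb R^J_+$, and let $B$ be the open ball centered at $0$ with volume $\sum_j\lambda_j^n$. By Brenier's theorem [5], the gradient of some convex function $\varphi$ maps Lebesgue measure on $B$ to $\sum_j\lambda_j^n\delta_{\gamma_j(0)}$. The function $h(x)=\sup_{\xi\in B}(\xi\cdot x-\varphi(\xi))$ has Lipschitz constant $\lesssim\|\lambda\|_n$, and $|\partial h(\gamma_j(0))|\ge\lambda_j^n$. By (4.1) and (4.2),
$$\sum_jN_j\lambda_j\lesssim\sum_jN_jd_j(h)\lesssim R\|\lambda\|_n.$$
Thus $\|N\|_{n/(n-1)}\lesssim R$, and $\|y\|_q^q\lesssim R^{n/(n-1)}$. This is condition (i) of Lemma 4.3.

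Let $y\in G_R(p)$ be maximal. Among the pairs that represent it, choose one maximizing $\sum_jN_j$. If $\pi$ satisfied Lemma 4.2(b), then $(\hat\pi,N+\hat\pi)$ would be admissible and would represent $y$ with a larger sum. So $\pi$ satisfies (a). By maximality, $y_j=\min\{1,N_j\}\ge\pi_j$. Condition (ii) of Lemma 4.3 follows. □

With infinitely many coordinates, each use of alternative (b) can be recorded separately. This lowers the exponent.

A *flow* is a sequence $(\pi^a,\nu^a)_{a\ge0}$, where $\pi^a$ is a probability vector on $J$, $\nu^0=\pi^0$, and for $a\ge1$ and all convex $h$,
$$0\le\nu^a\le\pi^a\le\pi^{a-1}+\nu^a,\qquad\sum_j\pi_j^a\alpha_j(h)+\sum_j\nu_j^ad_j(h)\le\sum_j\pi_j^{a-1}\alpha_j(h).\tag{4.3}$$
Affine functions $h$ show that all $\pi^a$ have the same barycenter. The flows form a convex set that is compact in the product topology. We write $|\nu^a|=\sum_j\nu_j^a$.

**Lemma 4.5** *Every flow satisfies $\sum_a|\nu^a|\lesssim R^2$ and $\sum_{a,j}(\pi_j^a)^{1/n}\nu_j^a\lesssim R$.*

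**Proof** The first estimate follows by summing (4.3) with $h=|\cdot|^2$.

For the second, the term $a=0$ is at most $1$. Put $S_b=\sum_{a=1}^b\sum_j(\pi_j^a)^{1/n}\nu_j^a$. We define convex functions $h_a$ on $\Omega$, starting from $h_0=0$. Given $h_{a-1}$, let
$$I_a=\{j:d_j(h_{a-1})<(\pi_j^a)^{1/n}\},\qquad\delta_j=(\pi_j^a)^{1/n-1}\nu_j^a\le(\pi_j^a)^{1/n}\quad(j\in I_a),$$
and put $\delta_j=0$ for $j\notin I_a$. Let $h_a$ be the greatest convex minorant of $h_{a-1}-\max_j\delta_j1_{\gamma_j(Q)}$. By (4.3),
$$\sum_j\pi_j^{a-1}\alpha_j(h_{a-1})-\sum_j\pi_j^a\alpha_j(h_a)\ge\sum_j\nu_j^ad_j(h_{a-1})+\sum_{j\in I_a}\pi_j^a\delta_j\ge\sum_j(\pi_j^a)^{1/n}\nu_j^a.$$
Consequently $h_b\le-S_b$ at some point of $\Omega$. The conjugates $h^*(\xi)=\sup_{x\in\Omega}(\xi\cdot x-h(x))$ therefore satisfy
$$h_b^*(\xi)-h_0^*(\xi)\ge\max\{0,\,S_b-4R\|\xi\|_1\}.\tag{4.4}$$

On the other hand, taking a convex minorant in this way does not change the conjugate. So if $h_a^*(\xi)>h_{a-1}^*(\xi)$, then $h_a^*(\xi)=\xi\cdot x-h_{a-1}(x)+\delta_j$ for some $j\in I_a$ and $x\in\gamma_j(Q)$. In that case $\xi\in\Xi_j(h_{a-1},\delta_j)$, and the increase is at most $\delta_j$. By (4.1), this set has measure $\lesssim\pi_j^a$. Hence
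$$\int_{\mathbb R^n}(h_a^*-h_{a-1}^*)\lesssim\sum_{j\in I_a}\pi_j^a\delta_j\le\sum_j(\pi_j^a)^{1/n}\nu_j^a.$$
Summing over $a$ and using (4.4), we get $S_b^{n+1}R^{-n}\lesssim S_b$. Thus $S_b\lesssim R$. □

**Proposition 4.6** *If $(n+2)/(n+1)<q\le n$, there are $M$-rough models for every $M$.*

**Proof** Put $\varepsilon=(R^2\operatorname{card}J)^{-1/q}$. Let $G_R(p)$ consist of all $y=(y_j^a)$ such that, for some flow with barycenter $Rp$,
$$0\le y_j^a\le(\pi_j^a)^{1/q'}(\nu_j^a)^{1/q}+\varepsilon|\nu^a|^{1/q}\qquad(j\in J,\ a\ge0).\tag{4.5}$$
Let $t=\min\{1,n(q-1)\}$. By Lemma 4.5 and Hölder's inequality,
$$\|y\|^q\lesssim1+\sum_{a,j}(\pi_j^a)^{t/n}\nu_j^a\lesssim R^t(R^2)^{1-t}=R^{2-t}.$$
The assumption $q>(n+2)/(n+1)$ gives $2-t<q$, so condition (i) of Lemma 4.3 holds. The right side of (4.5) is concave and continuous in the flow. Hence the graph of $G_R$ is convex and closed. Flows with $\nu^a=0$ for $a\ge1$ show that its values are nonempty.

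Let $y\in G_R(p)$ be maximal, and fix a flow representing it. Then the upper bounds in (4.5) are attained. Put $\Lambda=(1+1/\varepsilon)^q$, and choose $b$ with $\Lambda\sum_{a>b}|\nu^a|<1$.

Suppose that $\pi^b$ satisfies Lemma 4.2(b). Choose numbers $t_a>\Lambda|\nu^a|$, $a>b$, with $\sum_at_a\le1$. Keep the flow for $a\le b$, and replace it for $a>b$ by
$$\tilde\nu^a=t_a\hat\pi,\qquad\tilde\pi^a=\pi^b+(t_{b+1}+\dots+t_a)(\hat\pi-\pi^b).$$
By (b), this is again a flow. For $a>b$,
$$\varepsilon|\tilde\nu^a|^{1/q}>(1+\varepsilon)|\nu^a|^{1/q}\ge y_j^a,$$
which contradicts the maximality of $y$.

Thus $\pi^b$ satisfies (a) for some $j$. Put $\pi^{-1}=0$. Since $\nu_j^a\ge\max\{0,\pi_j^a-\pi_j^{a-1}\}$, the block $y_j=(y_j^a)_a$ satisfies
$$\|y_j\|^q\ge\sum_{a=0}^b(\pi_j^a)^{q-1}\nu_j^a\ge\frac1q\sum_{a=0}^b\big((\pi_j^a)^q-(\pi_j^{a-1})^q\big)\ge\frac{c_n^q}q.$$
Lemma 4.3 now applies. □

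For $q>2$ a more direct construction is available.

**Proposition 4.7** *If $q>2$, then for every $M$ there is a finite-dimensional $M$-rough model whose values are bounded above by a vector of norm one.*

**Proof** First let $n=2$. Fix $\chi\in C^2(\mathbb R^2)$ vanishing outside $Q$, with $0\le\chi\le1$, $\nabla^2\chi\ge-2\,\mathrm{Id}$, and $\nabla\chi\ne0$ a.e. in $Q$. A small multiple of $(1-p_1^2)^3(1-p_2^2)^3$ on $Q$ will do.

Divide $Q$ into $k^2$ equal large squares. Divide each of these into $m$ equal small squares labelled $1,\dots,m$, where $m$ is a perfect square. The small squares have half-side $\delta=1/(k\sqrt m)$. Put $a_j(p)=m\delta^2\chi((p-x)/\delta)$ on each small square with label $j$ and center $x$, and $a_j=0$ elsewhere. For $B\ge1$, define
$$G(p)=\Big\{(y,z)\in[0,B]^{2m}:\ |p|^2+\frac1m\sum_{j=1}^m\max\{y_j+a_j(p),z_j\}\le3\Big\}.$$
Each $G(p)$ contains $0$. The graph is convex, because $|p|^2+\frac1m\sum_{j\in I}a_j(p)$ is convex for every set $I$ of labels.

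At a maximal point,
$$z_j=B\quad\text{or}\quad z_j-y_j=a_j(p)\qquad\text{for each }j.\tag{4.6}$$
Indeed, if $z_j<B$, then $z_j\ge y_j+a_j(p)$, since otherwise $z_j$ could be increased. If this inequality were strict, $y_j$ could be increased.

We show that $G/(B(2m)^{1/q})$ is as required for suitable $B,k,m$. An $M$-Lipschitz maximal selection on $E$ gives, after extension, a Lipschitz map $(y,z)$ on $Q$ with
$$\frac1m\sum_j\big(|\nabla y_j|^q+|\nabla z_j|^q\big)\lesssim(MB)^q\quad\text{a.e.}\tag{4.7}$$
Let $E^*\supset E$ be the closed set where this map is feasible and satisfies (4.6).

Let $S$ be a large square containing a point $p_0\in E^*$. At most $6m/B$ labels have $z_j(p_0)\ge B/2$. By Morrey's inequality and (4.7), $\sum_j(\operatorname{osc}_Sz_j)^q\lesssim m(MB/k)^q$. So the number of labels with $\operatorname{osc}_Sz_j\ge B/2$ is $\lesssim m(M/k)^q$.

For every other label, $z_j<B$ on $S$, and hence $z_j-y_j=a_j$ on $E^*\cap S$. Comparing gradients at almost every point of $E^*$ in the corresponding small square, we get
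$$\frac{\sqrt m}k\,\big|\nabla\chi((p-x)/\delta)\big|=|\nabla a_j(p)|\lesssim MBm^{1/q}.$$
Since $q>2$ and $\nabla\chi\ne0$ a.e., the proportion of such points tends to $0$ as $m\to\infty$. Therefore
$$|E^*|\lesssim B^{-1}+(M/k)^q+o(1),$$
uniformly over the selections. It remains to choose $B$ and $k$ large, and then $m$ large.

For $n>2$, let $G$ depend only on $(p_1,p_2)$. Apply the same estimate to the two-dimensional slices of $E^*$ and use Fubini's theorem. □

**Lemma 4.8** *Let $G_k$ be $4^k$-rough models, $k\ge1$, and put $F(p)=\prod_k\big(-2^{-k}G_k(p)\big)\subset\ell^q$. Then $F$ is a convex problem, and every set on which a selection of $\mathrm{Min}_KF$ is Lipschitz is null.*

**Proof** The graph of $F$ is closed, bounded, and convex, hence weakly compact. Each component of an efficient point is efficient in its factor. If an efficient selection is $M$-Lipschitz on $E$, its $k$th component gives a $2^kM$-Lipschitz maximal selection of $G_k$ on $E$. Thus $|E|\le4^{-k}$ whenever $2^k\ge M$. □

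Combining these constructions, we obtain the second main result.

**Theorem 4.9** *In each of the following cases there is a convex problem $F$, with convex graph and with the indicated properties, such that no selection of $\mathrm{Min}_KF$ is Lipschitz on a set of positive outer measure:*

(i) *$q>(n+2)/(n+1)$;*

(ii) *$q>n/(n-1)$, with a norm compact graph;*

(iii) *$q>2$, with a norm compact graph and with all values in one order interval.*

*For this problem, every selection $y$ of $\mathrm{Min}_KF$, and in particular of $\mathcal B$, satisfies*
$$\limsup_{p'\to p}\frac{\|y(p')-y(p)\|}{|p'-p|}=\infty\qquad\text{for almost every }p\in Q.$$

**Proof** Apply Lemma 4.8. For $q>2$, use the models of Proposition 4.7. For $q\le2$, use Proposition 4.6 in case (i) and Proposition 4.4 in case (ii). The factors have norm at most $2^{-k}$, so the graph is norm compact when they are finite-dimensional. In case (iii), their order bounds combine to an element of $\ell^q$.

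Finally, the set where the upper limit is finite is a countable union of sets on which $y$ is Lipschitz. It is therefore null. □

**Remark 4.10** These problems have the form $(\mathrm{PVO}_p)$ with $C=F$ and the linear objective $f(p,x)=x$. Since weakly convergent sequences are bounded, each of their efficient selections fails, at almost every parameter, to be weakly directionally compact in the sense of [14]. Theorem 4.9 concerns selections and does not assert that $D^w\mathcal B$ is empty.

**Remark 4.11** The results also apply to finitely many objectives. For $q<n/(n-1)$, Theorem 3.4 gives Borwein selections whose Sobolev bound does not depend on the number of objectives. For $(n+2)/(n+1)<q<n/(n-1)$, Theorem 4.9 shows that this uniform estimate has no counterpart for weakly compact problems.

We do not know whether Theorem 3.4 holds at $q=(n+2)/(n+1)$ in case (i), or at $q=n/(n-1)$ in case (ii).
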